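# The Price of Temporal Dependence for the Lasso in Large Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large vector autoregressions are often fitted by the Lasso, and Song and Bickel (2011) asked how much its risk suffers from temporal dependence. We answer this for Gaussian systems whose covariance is bounded below, without assuming stability or mixing. Take $J$ series, $P$ lags, $n=T-P$ observations and an $s$-sparse equation, and let $\tau=s\log(JPT)/n$. The in-sample prediction error and the squared coefficient error of the suitably tuned ordinary Lasso are at most a constant times the error $F$ of a one-sided Wiener filter, provided $\min(s,P)F$ is small. For a non-explosive VAR started at zero with $P\le T/2$, we have $F\le\tau+2\int\log(1+\tau f)$, where $f$ is the envelope of the marginal spectra. With one lag, $s\ge2$, $J\ge n^2$ and small $\tau$, the prediction bound is attained for every covariance envelope, whatever the penalty level. For systems integrated of order $d$, with arbitrary cointegration, fixed $P\ge d$ and $J\ge n^2$, the worst-case rate is $\tau^{1/(2d)}$. For non-explosive scalar autoregressions started at zero, with a fixed number $s\ge2$ of active lags among $T/2$, it is $T^{-1/(2s)}$ up to logarithms.

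*Keywords:* Time Series, Vector Autoregression, Lasso, Unit Root, Cointegration, Wiener Filter

*JEL classification:* C13, C22, C32, C55

## 1 Introduction

Macroeconomic forecasting now draws on many series at once. These series are short and highly persistent. Differencing them first requires many decisions about unit roots and discards long-run relations. Bayesian vector autoregressions (VARs) are therefore often fitted in levels, as in Bańbura et al. (2010). It is natural to ask what happens when the Lasso is used in the same way.

Song and Bickel (2011) raised the question of how dependence affects the Lasso. Their risk bound is proportional to the fractional covering number of Janson (2004). For an autoregression this number can equal the sample size, and the bound then does not tend to zero. Being an upper bound, it leaves open whether the Lasso really deteriorates and, if so, by how much.

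Later work obtained the independent-data rate for stable or mixing processes; see Nardi and Rinaldo (2011), Basu and Michailidis (2015), Kock and Callot (2015) and Wong et al. (2020). The constants involve quantities such as the maximum of the spectral density, which diverge near a unit root. Mei and Shi (2024) obtain fast rates when all regressors have unit roots and are not cointegrated. For mixed regressors they find obstacles for the ordinary Lasso and study a standardized version. Chen et al. (2026) turn to folded concave penalties for cointegrated regressors.

The usual analysis, as in Bickel et al. (2009), takes the penalty larger than every sample covariance between a regressor and the noise. For a random walk that covariance is of order one, and a penalty of this size destroys the stationary part of the signal. We show that a much smaller penalty works. The Lasso then fits some of the noise at the frequencies where the regressors are large, and the cost of this can be computed.

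The contributions are as follows. *First*, we bound the error of the ordinary Lasso in Gaussian systems by a Wiener filtering error. In spectral terms, the maximum of the spectral density is replaced by the integral of a logarithm, which stays finite at unit roots of any order and frequency. *Second*, with one lag and at least $n^2$ series, this is the exact order of the worst-case prediction error for every covariance envelope. Neither data-driven tuning nor penalty weights of bounded ratio can improve it. *Third*, we determine the worst-case exponent in the sparse scalar AR($P$) model of Song and Bickel when $P=\lfloor T/2\rfloor$. The risk does tend to zero, uniformly over all non-explosive coefficients, but the number of active lags enters the exponent. *Fourth*, we obtain the exact rate for integrated and cointegrated VARs with many series.

Several ideas have antecedents. For fixed designs, van de Geer and Lederer (2013) and Dalalyan et al. (2017) showed that correlated regressors permit smaller penalties. The latter split the noise by an orthogonal projection. In an autoregression a projection destroys the martingale structure, so we use a one-sided filter instead. Phillips and Magdalinos (2009) use one-sided filters to build instruments, whereas ours appears only in the proof. Our restricted eigenvalue argument combines Maurey's sampling method, as in Rudelson and Zhou (2013), with small-ball bounds in the spirit of Simchowitz et al. (2018). Slow rates for the Lasso on specially constructed fixed designs appear in Dalalyan et al. (2017) and Zhang et al. (2017). Our lower bounds play overfitting against shrinkage, as Bellec (2018) does.

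Section 2 gives the model and the measure of dependence. Section 3 contains the main results, and Section 4 applies them to integrated systems. Section 5 discusses their limits. All proofs are in the appendix.

## 2 The Model and Its Estimation

### 2.1 The Model

We observe $Y_1,\dots,Y_T\in\mathbb R^J$, $T\ge3$, and fit one equation at a time. For the first series, the equation is

$$y_t=x_t^\top\beta^*+\varepsilon_t,\qquad x_t=(Y_{t-1}^\top,\dots,Y_{t-P}^\top)^\top,\qquad t=P+1,\dots,T. \tag{1}$$

In compact form $y=X\beta^*+\varepsilon$, where $X$ has $n=T-P$ rows and $N=JP$ columns $X_k$. Let $\mathcal S$ be the support of $\beta^*$, and put $s_0=|\mathcal S|$ and $L=\log(JPT)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. An integral without limits is an average over frequencies $\theta\in[-\pi,\pi]$.

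- **A1.** $Y_1,\dots,Y_T$ are jointly Gaussian, and $\varepsilon_t\sim N(0,1)$ is independent of $Y_1,\dots,Y_{t-1}$.
- **A2.** The covariance matrix of $(Y_1,\dots,Y_{T-1})$ is at least $\kappa I$, where $0<\kappa\le1$.
- **A3.** There is an $n\times n$ matrix $W\succeq I$, called the *envelope*, such that $\mathsf E X_kX_k^\top\preceq W+R_k$ for every $k$. Here $R_k\succeq0$, $\operatorname{tr}R_k\le2n$ and $\|R_k\|\le2n/L$.

The main example is the VAR

$$Y_t=A_1Y_{t-1}+\dots+A_PY_{t-P}+U_t,\qquad U_t\ \text{i.i.d. } N(0,\Sigma),\quad\Sigma_{11}=1, \tag{2}$$

with fixed or independent Gaussian initial values. Let $A(z)=I-\sum_pA_pz^p$. Given the initial values, the map from observations to innovations has linear part of norm at most $\max_{|z|=1}\|A(z)\|$. Hence A2 holds for any $\kappa\le\lambda_{\min}(\Sigma)/\max_{|z|=1}\|A(z)\|^2$, wherever the roots lie.

A3 always holds for some $W$, so its role is to record how persistent the individual series are. It says nothing about cointegration. Each series may also have a component $R_k$ of bounded average variance. Only the equation being fitted needs to be sparse.

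### 2.2 The Estimates

We consider minimizers $\hat\beta$ of

$$\frac1{2n}\|y-X\beta\|^2+\sum_{k=1}^N\lambda_k|\beta_k|, \tag{3}$$

and write

$$\hat\delta=\hat\beta-\beta^*,\qquad\rho^2=n^{-1}\|X\hat\delta\|^2 .$$

The *ordinary Lasso* has $\lambda_k=\lambda$ for all $k$.

Our lower bounds cover more. Given $\omega\ge1$, call the penalties *$\omega$-comparable* if, for some $\lambda>0$, those on other series' lags all lie in $[\lambda,\omega\lambda]$. The penalties on own lags may be any nonnegative numbers. For fixed $P$, this includes the "no grouping" estimate of Song and Bickel (2011), with lag weights $p^\alpha$ and a separate own-lag parameter, when the other series have equal scale weights.

### 2.3 A Measure of Dependence

For $W\succeq0$ and $\tau>0$, write $I+\tau W=GG^\top$, with $G$ lower triangular and with positive diagonal $D=\operatorname{diag}(g_1,\dots,g_n)$. Define

$$F_W(\tau)=\frac1n\sum_{t=1}^n\left(1-g_t^{-2}\right),\qquad S_W(\tau)=\frac1n\operatorname{tr}\left\{\tau W(I+\tau W)^{-1}\right\}. \tag{4}$$

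Suppose a signal with covariance $\tau W$ is observed in unit white noise. Then $F_W$ is the average squared error of the best one-sided linear filter, and $S_W$ is that of the best two-sided smoother.

**LEMMA 2.1.** *We have*

$$nF_W(\tau)=\min_{H\text{ lower triangular}}\left\{\|I-H\|_F^2+\tau\operatorname{tr}(HWH^\top)\right\}. \tag{5}$$

*The minimizer satisfies $\|H\|\le1$ and $\tau HWH^\top\preceq I$. Moreover:*

1. $S_W(\tau)\le F_W(\tau)\le n^{-1}\log\det(I+\tau W)$;
2. $F_{W+I}(\tau)\le F_W(\tau)+\tau$, *and* $F_W(a\tau)\le aF_W(\tau)$ *for* $a\ge1$;
3. $F_W(\tau)\ge\tau/(1+\tau)$ *if* $W\succeq I$.

For the VAR (2), let $f_j(\theta)$ be the $j$th diagonal entry of $A(e^{i\theta})^{-1}\Sigma A(e^{i\theta})^{-*}$, and let $f=\max_jf_j$. At a unit root $f$ is not integrable, but $\log f$ is.

**LEMMA 2.2.** *In (2), let $Y_t=0$ for $t\le0$, $\Sigma\succ0$, $\det A(z)\ne0$ for $|z|<1$, and $P\le T/2$. Then A3 holds with $R_k=0$ and an envelope satisfying*

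$$F_W(\tau)\le\tau+2\int\log(1+\tau f)\qquad\text{for all }\tau>0. \tag{6}$$

The integral is the natural quantity here. If $W$ is the covariance of a stationary series with spectral density $f$, the Szegő–Kolmogorov formula gives $g_t^2\downarrow\exp\int\log(1+\tau f)$. So $F_W(\tau)$ decreases to $1-\exp\{-\int\log(1+\tau f)\}$ as $n\to\infty$.

## 3 Estimates' Properties

We first give matching upper and lower bounds, then treat the scalar autoregression, and finally turn to selection.

### 3.1 How Much Does Dependence Matter?

**THEOREM 3.1.** *Assume A1–A3. There are constants $c,C>0$, depending only on $\kappa$, with the following property. Let $s\ge\max(1,s_0)$ be real, put $\tau=sL/n$, and suppose that*

$$\min(s,P)\,F_W(\tau)\le c. \tag{7}$$

*Then with probability at least $1-4/(JPT)$, for all $\lambda\ge32\sqrt{F_W(\tau)/s}$, every ordinary Lasso solution satisfies*

$$\rho^2+\|\hat\beta-\beta^*\|^2\le C\left\{F_W(\tau)+s_0\lambda^2\right\}. \tag{8}$$

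*At the smallest such $\lambda$, both errors are at most a constant times $F_W(\tau)$.*

For $W=I$ this is the familiar rate $sL/n$. When either $s$ or $P$ is bounded, (7) asks only that the bound itself be small.

**Remark 3.1.1.** Consistency does not require knowledge of $W$. Fix $P$ and take $s=\lambda^{-2}$. The bound becomes $C\{F_W(L/(n\lambda^2))+s_0\lambda^2\}$, valid when $\lambda\le1$ and both terms are small. In the setting of Lemma 2.2, suppose that $\kappa$ is fixed and $f$ stays below a fixed log-integrable function. Then every choice with $\lambda\sqrt{n/L}\to\infty$ and $\max(1,s_0)\lambda^2\to0$ is consistent.

The next theorem shows that the prediction bound cannot be improved for any envelope.

**THEOREM 3.2.** *Fix $\omega\ge1$. There are $c,C>0$, depending only on $\omega$, with the following property. Let $P=1$, $J\ge n^2$, $s\ge2$ and $\tau=sL/n\le c$. For every $W\succeq I$ there is a process satisfying A1–A3 with envelope $W$, $\kappa=1/6$ and $s_0\le s$, such that with probability at least $1-C/\sqrt L$,*

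$$\rho^2\ge c\,F_W(\tau)$$

*simultaneously for all $\omega$-comparable penalties and all minimizers of (3).*

In this regime, the worst-case prediction error of the best-tuned Lasso therefore has exact order $F_W(\tau)$. In particular, the Lasso can be made uniformly consistent over the class if and only if $F_W(\tau)\to0$. Since the lower bound holds for all penalty levels at once, it covers cross-validation and rolling schemes.

**Remark 3.1.2.** The proof separates two effects. Persistent regressors independent of $\varepsilon$ already force an error of order $S_W(\tau)$. One further regressor, which reacts to past values of $\varepsilon$, raises this to $F_W(\tau)$. That regressor need not follow a finite-order autoregression. In Section 4 it is not needed, and the bound is attained by a sparse VAR.

We now return to the model for which Song and Bickel's bound does not decay. Let $J=1$ and

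$$Y_t=\sum_{p=1}^P\beta_p^*Y_{t-p}+\varepsilon_t\quad(t\ge1),\qquad Y_t=0\quad(t\le0), \tag{9}$$

with i.i.d. $N(0,1)$ errors. Put $a(z)=1-\sum_p\beta_p^*z^p$.

**THEOREM 3.3.** *Fix an integer $s\ge1$. The constants below depend only on $s$.*

*(a) Let $P\le T/2$ and $s_0\le s$, and let $a$ have no zeros in $|z|<1$. For $T\ge T_s$ and $\lambda=C_s(\log T/T)^{1/(4s)}$, the ordinary Lasso satisfies, with probability at least $1-4/T$,*

$$\rho^2+\|\hat\beta-\beta^*\|^2\le C_s'\left(\frac{\log T}{T}\right)^{1/(2s)}.$$

*(b) Let $s\ge2$, $P=\lfloor T/2\rfloor$ and $a(z)=(1-z)^s$. With probability tending to one, every ordinary Lasso solution, for every $\lambda>0$, satisfies*

$$\rho^2\ge\frac{c_s}{T^{1/(2s)}\log T}.$$

Part (a) has no restricted eigenvalue assumption. It is uniform in the positions of the active lags and in the distance of the roots from the unit circle.

### 3.2 Consistency of Selection

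Song and Bickel use the penalized fit to select variables and lags, and then refit by least squares. Theorem 3.1 justifies this in levels, once a thresholding step is added.

**THEOREM 3.4.** *In the setting of Theorem 3.1, let $\eta>0$ be such that $\eta^2$ is at least the right side of (8). Suppose $\min_{k\in\mathcal S}|\beta_k^*|>2\eta$. Then with probability at least $1-4/(JPT)$,*

$$\{k:|\hat\beta_k|>\eta\}=\mathcal S.$$

*On this event, least squares on the selected columns equals the oracle least squares estimate.*

## 4 Application

Table 1 evaluates (6) for some common spectra. The entries follow from $\log(1+x)\le x$, from $|1-\phi e^{i\theta}|\ge|1-e^{i\theta}|/2$, and from a change of variable.

| Series | Bound on $f$, up to a constant | Bound on $F_W(\tau)$, up to a constant |
|---|---|---|
| Short or long memory | a fixed integrable function | $\tau$ |
| Root $\phi\in[0,1]$ | $\lvert1-\phi e^{i\theta}\rvert^{-2}$ | $\min\{\tau/(1-\phi),\sqrt\tau\}$ |
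| Integrated of order $d$ | $\lvert1-e^{i\theta}\rvert^{-2d}$ | $\tau^{1/(2d)}$ |
| Seasonally integrated, any period $m$ | $\lvert1-e^{im\theta}\rvert^{-2d}$ | $\tau^{1/(2d)}$ |

*Table 1: Upper bounds on the price of dependence, for $\tau\le1$.*

For integrated systems the zero start can be dropped, and the rate is attained within sparse VARs.

**THEOREM 4.1.** *Fix integers $d,P\ge1$ and constants $K,\kappa,\omega$. The constants $c,C$ depend only on these. Let $s\ge2$ and $\tau=sL/n\le c$.*

*(a) Assume A1, A2 and $s_0\le s$. Suppose that, for each series, the vector of its $d$th differences has second moment matrix at most $KI$. With $\lambda=C\tau^{1/(4d)}/\sqrt s$ and probability at least $1-4/(JPT)$, the ordinary Lasso satisfies*

$$\rho^2+\|\hat\beta-\beta^*\|^2\le C'\tau^{1/(2d)}.$$

*(b) Let $P\ge d$ and $J\ge n^2$. There is a VAR (2) with $\Sigma=I$, with at most $s$ nonzero coefficients in the first equation and at most $2d$ in each other one, that satisfies the assumptions of (a) with $K=2\cdot4^d$ and $\kappa=(2^d+1)^{-2}$. For this VAR, with probability at least $1-C/\sqrt L$,*

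$$\rho^2\ge c\,\tau^{1/(2d)}$$

*for all $\omega$-comparable penalties and all minimizers of (3).*

For a mixture of I(0) and I(1) series, the ordinary Lasso in levels thus has error of order at most $\sqrt{sL/n}$, whatever the cointegrating rank. With many series, no tuning does better in the worst case.

This matters for inference. The Granger causality tests of Hecq et al. (2023, Assumption 2(c)) require a first stage with $n\rho^2=o(\sqrt n)$. By part (b), when $J\ge n^2$ the unstandardized Lasso misses this requirement in some cointegrated VAR(1), for every penalty level.

## 5 Concluding Remarks and Discussions

Dependence matters for the Lasso through a filtering error. Spectral mass below the level $1/\tau$ costs in proportion to its size, while mass above that level costs only its logarithm. This is why unit roots slow the Lasso down without making it inconsistent.

The results have limits. The lower bounds concern (3) with comparable penalties. They are not minimax bounds over all estimators, and they do not cover adaptive or scale weights of unbounded ratio. The loss $\rho^2$ is measured in sample, as in Song and Bickel (2011), and we do not bound the out-of-sample forecast error. We also do not show that a rolling scheme finds a good penalty. The proofs use Gaussianity. Finally, a logarithmic gap remains in Theorem 3.3.

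## 6 Appendix

Constants $c,C$ may change from line to line. We use three standard facts. Let $Z$ be a Gaussian vector with $\Gamma=\mathsf EZZ^\top$, let $\xi$ be standard normal, and let $B$ be a matrix. Then

$$\mathrm P\left(\|Z\|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2u\|\Gamma\|}\right)\le e^{-u}, \tag{10}$$

$$\mathrm P\left(\|B\xi\|^2\le\tfrac12\|B\|_F^2\right)\le\exp\left\{-\|B\|_F^2/(16\|B\|^2)\right\}. \tag{11}$$

The first is Gaussian concentration, and the second follows from Lemma 1 of Laurent and Massart (2000). Third, if $\operatorname{Cov}Z\succeq BB^\top$, then $\mathrm P(\|Z\|\le u)\le\mathrm P(\|B\xi\|\le u)$ by Anderson (1955).

**Proof of Lemma 2.1.** Put $M=HG$, which ranges over all lower triangular matrices. The criterion in (5) equals $n-2\sum_tM_{tt}/g_t+\|M\|_F^2$. It is minimized at $M=D^{-1}$, with value $nF_W(\tau)$. At this minimizer $H(I+\tau W)H^\top=D^{-2}\preceq I$, which gives both bounds on $H$.

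Minimizing over all matrices $H$ gives $nS_W(\tau)$. Together with $1-1/x\le\log x$, this proves 1. Using the same $H$ in (5) for $W+I$, or for $a\tau$, proves 2. If $W\succeq I$ then $g_t^2\ge1+\tau$, which proves 3. $\square$

**Proof of Lemma 2.2.** Let $\varphi$ be the outer function with $|\varphi|^2=f$ on the circle and $\varphi(0)>0$. It has real coefficients because $f$ is even. Let $\Phi$ be its $T\times T$ lower triangular Toeplitz matrix.

The $j$th row $\psi_j(z)$ of $A(z)^{-1}\Sigma^{1/2}$ is rational with no poles in the open disc. So $z^p\psi_j/\varphi$ belongs to the Smirnov class and has norm at most one on the circle. By Smirnov's maximum principle (Duren, 1970, Theorem 2.11), it has norm at most one in the disc, and its block Toeplitz matrix is a contraction. Lower triangular Toeplitz matrices multiply as their symbols do. Hence

$$\operatorname{Cov}\left((Y_{t-p,j})_{t=1}^T\right)\preceq\Phi\Phi^\top\qquad\text{for all }j,p.$$

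Let $W_0$ be the last $n\times n$ principal block of $\Phi\Phi^\top$. Then A3 holds with $W=W_0+I$.

Let $h$ be outer with $|h|^2=(1+\tau f)^{-1}$ and $h(0)>0$, and let $H_0$ be its Toeplitz matrix. The same argument applied to $(h,\sqrt\tau h\varphi)$ gives $H_0(I+\tau\Phi\Phi^\top)H_0^\top\preceq I$. Therefore

$$\log\det(I+\tau\Phi\Phi^\top)\le-2T\log h(0)=T\int\log(1+\tau f).$$

For a matrix that is at least $I$, passing to a principal block does not increase the determinant. Now use Lemma 2.1 and $T/n\le2$. $\square$

The next lemma is used in both the upper and the lower bounds.

**LEMMA 6.1.** *Assume A1–A3. Let $s\ge1$ and $\tau=sL/n$, and suppose (7) holds with $c=c(\kappa)$ small enough. Let $F=F_W(\tau)$, let $H$ minimize (5), and put $Z=HX$. With probability at least $1-2e^{-L}$,*

$$\max_k\|Z_k\|^2\le64\,nF/\tau, \tag{12}$$

$$\|X\delta\|^2\ge\frac{\kappa n}{144}\|\delta\|^2\qquad\text{whenever }\|\delta\|_1\le8\sqrt s\,\|\delta\|. \tag{13}$$

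**Proof.** Since $F\le1/2$, Lemma 2.1 gives $\tau\le1$ and $F\ge\tau/2$. The matrix $\mathsf EZ_kZ_k^\top$ has trace at most $nF/\tau+2n$ and norm at most $1/\tau+2n/L\le3n/L$. So (10) with $u=2L$, and a union bound, give (12) with probability at least $1-e^{-L}$.

*A fixed direction.* Let $q=\min(s,P)$. Fix $v$ with $\|v\|\ge1/2$ and $\|v\|_1\le8\sqrt s$. Write $Xv=\Lambda\mathbf Y$, where $\mathbf Y$ stacks $Y_1,\dots,Y_{T-1}$ and the rows of $\Lambda$ are shifts of $v$. Then $\|\Lambda\|_F^2=n\|v\|^2$ and

$$\|\Lambda\|^2\le\sup_\theta\sum_j\Big|\sum_pv_{jp}e^{ip\theta}\Big|^2\le\min\left(P\|v\|^2,\|v\|_1^2\right)\le256\,q\|v\|^2.$$

By (7),

$$\|H\Lambda\|_F\ge\|\Lambda\|_F-\|I-H\|_F\|\Lambda\|\ge\sqrt n\,\|v\|\left(1-16\sqrt{qF}\right)\ge\tfrac12\sqrt n\,\|v\|.$$

A2 gives $\operatorname{Cov}(Zv)\succeq\kappa H\Lambda\Lambda^\top H^\top$. Anderson's inequality and (11) now yield, for an absolute constant $c_1$,

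$$\mathrm P\left(\|Zv\|^2\le\kappa n/32\right)\le e^{-c_1n/q}. \tag{14}$$

*A net.* Let $\mathcal N$ consist of all averages of $m$ vectors from $\{0,\pm8\sqrt s\,e_1,\dots,\pm8\sqrt s\,e_N\}$. Here $m=\lceil C_1sF/(\kappa\tau)\rceil$ and $C_1$ is a large absolute constant. Then

$$\log|\mathcal N|\le mL\le2C_1nF/\kappa\le c_1n/(2q),$$

again by (7). So with probability at least $1-e^{-L}$, the event in (14) occurs for no $v\in\mathcal N$ with $\|v\|\ge1/2$.

*Approximation.* Let $\|\delta\|=1$ and $\|\delta\|_1\le8\sqrt s$. Then $\delta$ is the mean of a distribution on the $2N+1$ vectors above. On (12), the average $v$ of $m$ independent draws from it satisfies

$$\mathsf E_v\left\{\|v-\delta\|^2+n^{-1}\|Z(v-\delta)\|^2\right\}\le64s(1+64F/\tau)/m\le\kappa/144.$$

Some $v\in\mathcal N$ achieves this bound, and it has $\|v\|\ge1/2$. Hence

$$\|X\delta\|\ge\|Z\delta\|\ge\sqrt{\kappa n}\left(32^{-1/2}-\tfrac1{12}\right)\ge\sqrt{\kappa n}/12.\qquad\square$$

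**Proof of Theorem 3.1.** Keep the notation of Lemma 6.1. For every $\delta$,

$$\varepsilon^\top X\delta=\varepsilon^\top Z\delta+\left\{(I-H)^\top\varepsilon\right\}^\top X\delta. \tag{15}$$

Because $H$ is lower triangular, the row of $Z$ for time $t$ depends only on $Y_1,\dots,Y_{t-1}$. So $\mathsf E\exp(u\varepsilon^\top Z_k-u^2\|Z_k\|^2/2)=1$ for every real $u$. By Chernoff's bound and a union bound, outside an event of probability $e^{-L}$, (12) implies

$$\max_k|\varepsilon^\top Z_k|\le16\sqrt{nFL/\tau}=16\,n\sqrt{F/s}.$$

Next, $\|I-H\|_F^2\le nF$, $\|I-H\|\le2$ and $L\le2nF$. By (10), $\|(I-H)^\top\varepsilon\|\le5\sqrt{nF}$ with probability at least $1-e^{-L}$. On these events (15) gives

$$n^{-1}\varepsilon^\top X\hat\delta\le5\sqrt F\,\rho+\tfrac\lambda2\|\hat\delta\|_1.$$

Comparing the criterion at $\hat\beta$ and at $\beta^*$ gives

$$\rho^2/2\le n^{-1}\varepsilon^\top X\hat\delta+\lambda\left(2\|\hat\delta_{\mathcal S}\|_1-\|\hat\delta\|_1\right).$$

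Since $5\sqrt F\rho\le\rho^2/4+25F$, we obtain

$$\tfrac14\rho^2+\tfrac\lambda2\|\hat\delta\|_1\le25F+2\lambda\sqrt{s_0}\,\|\hat\delta\|. \tag{16}$$

If $\|\hat\delta\|_1\le8\sqrt s\|\hat\delta\|$, then (13) gives $\|\hat\delta\|\le12\rho/\sqrt\kappa$, and (8) follows from (16).

Otherwise the last term of (16) is at most $\lambda\|\hat\delta\|_1/4$, so $\rho^2+\lambda\|\hat\delta\|_1\le100F$. Then $\|\hat\delta\|\le100F/(8\lambda\sqrt s)\le\sqrt F$, and (8) holds again. $\square$

**A paired system.** Theorems 3.2 and 4.1(b) share one construction. Let $p$ be a centered Gaussian series, and let $W_0$ be the covariance of $(p_P,\dots,p_{T-1})$. Put $J_0=\lfloor J/2\rfloor-1$ and $m=\lfloor s/2\rfloor$.

Take independent copies $p^{(j)}$ of $p$ and independent standard white noises $u^{(j)}$ and $(\varepsilon_t)$, with $u^{(j)}_0=0$. The system contains the series

$$\frac{p^{(j)}\pm u^{(j)}}{\sqrt2}\quad(j\le J_0),\qquad y_t=m^{-1/2}\sum_{j\le m}u^{(j)}_{t-1}+\varepsilon_t.$$

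The remaining one or two series are specified later. Thus $\beta^*$ has $2m$ nonzero entries $\pm(2m)^{-1/2}$, and $X\beta^*$ is standard normal and independent of $\varepsilon$. Define

$$\hat r=y-X\hat\beta=\varepsilon-X\hat\delta,\qquad\Psi=\|\varepsilon-\hat r\|^2+\tau\hat r^\top W_0\hat r.$$

With $I+\tau W_0=GG^\top$ and $\Omega=(I+\tau W_0)^{-1}$, completing the square gives

$$\Psi=\varepsilon^\top(I-\Omega)\varepsilon+\|G^\top(\hat r-\Omega\varepsilon)\|^2. \tag{17}$$

The first term has mean $nS_{W_0}(\tau)$ and variance at most $2nS_{W_0}(\tau)$.

**LEMMA 6.2.** *In the paired system let $s\ge2$, $J\ge n^2$ and $\tau=sL/n\le1$. There is $C=C(P,\omega)$ such that the following holds outside an event of probability $C/\sqrt L$. If (13) holds with $sP$ in place of $s$, then every minimizer of (3) with $\omega$-comparable penalties satisfies*

$$\rho^2\ge\kappa/576\qquad\text{or}\qquad s\lambda^2+\Psi/n\le C\left(\rho^2+\tau/\sqrt L\right). \tag{18}$$

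**Proof.** We may assume that $L$, and hence $n$, is large. The optimality conditions are

$$|X_k^\top\hat r|\le n\lambda_k\ \text{ for all }k,\qquad\hat r^\top X\hat\beta=n\sum_k\lambda_k|\hat\beta_k|. \tag{19}$$

*Overfitting.* Write the lag-one vector of $p^{(j)}$ as $W_0^{1/2}\xi_j$, with independent standard normal $\xi_j\in\mathbb R^n$. With probability at least $1-CJ_0^{-1/8}$,

$$\max_{j\le J_0}\xi_j^\top v\ge c\sqrt L\,\|v\|\qquad\text{for all }v. \tag{20}$$

This is a case of a theorem of Gluskin (1989), and it can be checked as follows. Half-spaces have VC dimension $n+1$. So the largest difference between their empirical and Gaussian measures has mean at most $C\sqrt{n/J_0}\le CJ_0^{-1/4}$ (Vershynin, 2018, Theorem 8.3.23). A half-space at distance $c\sqrt L$ from the origin has Gaussian measure at least $J_0^{-1/8}$. By Markov's inequality, with the stated probability each such half-space contains some $\xi_j$.

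Adding the bounds (19) for the two members of a pair gives $|\xi_j^\top W_0^{1/2}\hat r|\le\sqrt2\,n\omega\lambda$. By (20), $\tau\hat r^\top W_0\hat r\le Cns\lambda^2$. Hence

$$\Psi/n\le\rho^2+Cs\lambda^2. \tag{21}$$

*Shrinkage.* Put $\nu=|\varepsilon^\top X\beta^*|/n$. Outside an event of probability $C/\sqrt L$, we have $\|\varepsilon\|,\|X\beta^*\|\le2\sqrt n$ and $\nu^2\le\sqrt L/n\le\tau/\sqrt L$. Let $\hat\beta_{\rm o}$ collect the coefficients on other series' lags. By (19),

$$\lambda\|\hat\beta_{\rm o}\|_1\le n^{-1}(\varepsilon-X\hat\delta)^\top(X\beta^*+X\hat\delta)\le\nu+4\rho.$$

If $\|\hat\beta_{\rm o}\|_1\ge\sqrt{2m}/2$, this gives $s\lambda^2\le C(\rho^2+\nu^2)$. With (21), that is the second alternative in (18).

Otherwise $\|\hat\delta_{\mathcal S}\|_1>\sqrt{2m}/2$, because $\|\beta^*\|_1=\sqrt{2m}$. So $\|\hat\delta\|>1/2$. There are only $P$ own lags, and therefore

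$$\|\hat\delta\|_1\le\tfrac32\sqrt{2m}+\sqrt P\,\|\hat\delta\|\le4\sqrt{sP}\,\|\hat\delta\|.$$

Now (13) gives the first alternative. $\square$

**Proof of Theorem 3.2.** We may assume that $L$ is large. We may also assume that $F=F_W(\tau)$ is at most the constant $c_0$ required by Lemma 6.1 for $\kappa=1/6$. If it is not, replace $W$ by $I+u(W-I)\preceq W$, choosing $u\in[0,1]$ by continuity so that the new value is $c_0$. Since the old value is at most one, this changes only the final constant. Write $S=S_W(\tau)$, and recall that $F\ge\tau/2$, so $nF\ge L$.

*Construction.* Use the paired system with $W_0=W$. Let $Q=G^{-1}-D^{-1}$ be the strictly lower triangular part of $G^{-1}$. Then

$$\|Q\|\le2,\qquad\|Q\|_F^2=\operatorname{tr}\Omega-\operatorname{tr}D^{-2}=n(F-S).$$

Add one series whose values at times $1,\dots,n$ form the vector

$$z=\zeta GQ(\varepsilon+\varepsilon')+\xi,\qquad\zeta^2=1/(32F),$$

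where $\varepsilon'$ and $\xi$ are new independent standard normal vectors. Its value at time $T$, and any remaining series, are independent white noise. Here $\varepsilon=(\varepsilon_2,\dots,\varepsilon_T)^\top$ and $GQ$ is strictly lower triangular. So $z_t$ involves no error later than $\varepsilon_t$, and A1 holds.

*A2 holds.* Rotate each pair back to $(p^{(j)},u^{(j)})$. Take a linear form with coefficients $a,b,\alpha,\gamma$ on $y$, on $z$, on the $p$'s and on the $u$'s. Its variance is at least

$$\|a+w\|^2+\|w\|^2+\|b\|^2+\|\alpha\|^2+\|\gamma+Ba\|^2.$$

Here $w$ is the contribution of $b$ to the coefficients of $(\varepsilon_t)$, and $\|B\|\le1$. The first two terms sum to at least $\|a\|^2/2$. Also $\|a\|^2+\|\gamma\|^2\le3\|a\|^2+2\|\gamma+Ba\|^2$. So $\kappa=1/6$ is valid.

*A3 holds.* The paired series have covariance $(W+I)/2\preceq W$, and $y$ has covariance at most $2I\preceq W+I$. For $z$, the polar decomposition gives $G=\{(\tau W)^{1/2}+\Delta\}O$, with $O$ orthogonal and $0\preceq\Delta\preceq I$. Hence

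$$\operatorname{Cov}z\preceq16\zeta^2\tau W+R,\qquad R=4\zeta^2\Delta OQQ^\top O^\top\Delta+I.$$

We have $16\zeta^2\tau\le1$, $\operatorname{tr}R\le n/8+n$ and $\|R\|\le1/\tau+1\le2n/L$.

*The bound.* By Lemmas 6.1 and 6.2, (18) holds with probability at least $1-C/\sqrt L$. It suffices to show that

$$F\le C(\lambda^2+\Psi/n), \tag{22}$$

because the term $\tau/\sqrt L\le2F/\sqrt L$ in (18) can then be absorbed.

If $S\ge F/2$, then (17) and Chebyshev's inequality give $\Psi\ge nF/4$ with probability at least $1-C/L$.

Suppose instead that $F-S\ge F/2$. We have

$$G^{-1}z=\zeta Q(\varepsilon+\varepsilon')+G^{-1}\xi,\qquad z^\top\Omega\varepsilon=(G^{-1}z)^\top G^{-1}\varepsilon.$$

The variable $z^\top\Omega\varepsilon$ has mean $\zeta\operatorname{tr}(Q^\top G^{-1})=\zeta n(F-S)\ge n\sqrt F/12$. Its variance is at most $3\zeta^2\|Q\|_F^2+n\le2n$. The covariance of $G^{-1}z$ has trace at most $2n$ and norm at most $C/F$. By Chebyshev's inequality, with probability at least $1-C/(nF)\ge1-C/L$,

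$$z^\top\Omega\varepsilon\ge n\sqrt F/24,\qquad\|G^{-1}z\|^2\le3n.$$

Since $z$ is a column of $X$, (19) and (17) give

$$n\sqrt F/24\le|z^\top\hat r|+\|G^{-1}z\|\,\|G^\top(\hat r-\Omega\varepsilon)\|\le n\omega\lambda+\sqrt{3n\Psi}.$$

This proves (22). $\square$

**Proof of Theorem 3.3.** (a) Let $\|a\|_1\ge1$ be the sum of the absolute coefficients of $a$. We use the Turán lemma of Nazarov (1994). For a polynomial with at most $s+1$ terms, and a subset $E$ of the circle with normalized measure $|E|>0$, it states that

$$\|a\|_1\le(C_0/|E|)^s\sup_E|a|,$$

where $C_0$ is absolute. Thus $|\{|a|\le u\}|\le C_0(u/\|a\|_1)^{1/s}$.

Jensen's formula gives $\int\log|a|=0$, so

$$\log\|a\|_1=\int\log\frac{\|a\|_1}{|a|}\le\int_0^\infty C_0e^{-v/s}\,dv=C_0s.$$

Hence A2 holds with $\kappa=e^{-2C_0s}$. In the same way,

$$\int\log\left(1+\frac\tau{|a|^2}\right)\le C_0\,\tau^{1/(2s)}\int_0^\infty(e^v-1)^{-1/(2s)}\,dv\le C_s\tau^{1/(2s)}.$$

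Apply Lemma 2.2 and Theorem 3.1, noting that $L\le2\log T$ and $n\ge T/2$.

(b) Put $\bar\lambda=n^{-1/(4s)}/(2^{s+2}\sqrt s)$ and $\varepsilon_-=(\varepsilon_P,\dots,\varepsilon_{T-1})^\top$. With probability tending to one,

$$\|\varepsilon\|,\|\varepsilon_-\|\le2\sqrt n,\qquad|\varepsilon_-^\top\varepsilon|\le\sqrt{n\log n},$$

and (13) holds with $4^s$ in place of $s$. The last claim follows from Lemma 6.1 and the estimates in (a).

*Penalties $\lambda\ge\bar\lambda$.* Let $v_p=(-1)^{p-1}\binom s{p-1}$ for $p\le s+1$, and $v_p=0$ otherwise. Then $Xv=\varepsilon_-$, and $v_p$ has the sign of $\beta_p^*$ for $p\le s$.

Suppose $\hat\beta_p$ also has that sign for all $p\le s$. The optimality conditions then give

$$2n\lambda\le(2^s-2)n\lambda\le v^\top X^\top\hat r\le\sqrt{n\log n}+2n\rho,$$

so $\rho\ge\lambda/2$ for large $n$.

If some sign differs, then $\|\hat\delta\|\ge1$. Either $\rho\ge\lambda$, or the inequality $\lambda\|\hat\beta\|_1\le\lambda\|\beta^*\|_1+2\rho$ gives $\|\hat\delta\|_1\le2^{s+1}$. In the latter case (13) gives $\rho\ge c_s$. So in all cases $\rho^2\ge c_sn^{-1/(2s)}$.

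*Penalties $\lambda<\bar\lambda$.* Let

$$\ell=\lceil n^{1/(2s)}\rceil,\qquad b(z)=1+z+\dots+z^{\ell-1},\qquad m=\lfloor(P-1)/(s\ell)\rfloor.$$

Norms of polynomials refer to their coefficients. By Cauchy–Schwarz, $\|b^s\|\ge\ell^{s-1/2}/\sqrt s$.

For $0\le i<m$, let $\gamma^{(i)}\in\mathbb R^P$ be the coefficient vector of $z^{1+is\ell}(1-z^\ell)^s/\|b^s\|$, and put $V_i=X\gamma^{(i)}$. Then $V_i$ is obtained by applying the filter $z^{1+is\ell}b(z)^s/\|b^s\|$ to the errors. These $m$ filters have unit norm and disjoint supports, and they use only positive lags.

Let $V$ have columns $V_i$, and put $w=V^\top\varepsilon$. By the martingale property, $\mathsf E\|w\|^2=nm$. Let $\Theta$ be the larger of

$$\sup_\theta\Big|\sum_{t=1}^T\varepsilon_te^{it\theta}\Big|\qquad\text{and}\qquad\sup_\theta\Big|\sum_{t=P+1}^T\varepsilon_te^{it\theta}\Big|.$$

The Gaussian form of the Salem and Zygmund (1954) bound gives $\mathsf E\Theta^2\le CT\log T$, and $\Theta^2\le CT\log T$ with probability tending to one. By Parseval's identity, $\|V\|\le\Theta$.

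We next show that $\|w\|$ concentrates. Write $\bar\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)^\top$. For a unit vector $u$, we have $u^\top w=\bar\varepsilon^\top\Pi M\bar\varepsilon$. Here $\Pi$ keeps the last $n$ coordinates and $M$ is the Toeplitz matrix of a filter of unit norm. The gradient $\Pi M\bar\varepsilon+M^\top\Pi\bar\varepsilon$ has norm at most $2\Theta$, again by Parseval. Taking $u=w/\|w\|$ bounds the gradient of $\|w\|$ by $2\Theta$.

The Gaussian Poincaré inequality now gives $\operatorname{Var}\|w\|\le CT\log T=o(nm)$. So $\|w\|\ge\sqrt{nm}/2$ with probability tending to one.

Put $\gamma=\sum_iw_i\gamma^{(i)}$. Then $\|\gamma\|_1\le2^s\sqrt s\,\ell^{1/2-s}\sqrt m\,\|w\|$, so $n\lambda\|\gamma\|_1\le\sqrt{nm}\,\|w\|/4$. By (19),

$$\|w\|^2=\varepsilon^\top X\gamma\le n\lambda\|\gamma\|_1+\|X\hat\delta\|\,\|Vw\|\le\|w\|\left(\tfrac14\sqrt{nm}+\sqrt n\,\rho\,\Theta\right).$$

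Hence $\rho^2\ge m/(16\Theta^2)\ge c_s/(\ell\log T)$. None of the events used depends on $\lambda$. $\square$

**Proof of Theorem 3.4.** On the event of Theorem 3.1, $|\hat\beta_k-\beta_k^*|\le\eta$ for every $k$. So $|\hat\beta_k|>\eta$ exactly when $k\in\mathcal S$. $\square$

**Proof of Theorem 4.1.** Let $\nabla$ be the $n\times n$ lower triangular first-difference matrix. Put $\ell=\lceil\tau^{-1/(2d)}\rceil$, so that $\ell\le2\sqrt n$.

(a) The last $n-d$ entries of $\nabla^dX_k$ are $d$th differences of one series. So for some finite $K_0$ and all $k$,

$$\mathsf EX_kX_k^\top\preceq W_1:=\nabla^{-d}\operatorname{diag}(K_0I_d,\,2KI_{n-d})(\nabla^{-d})^\top.$$

Consider the filter

$$h(z)=\Big(1-\ell^{-1}\sum_{i=1}^\ell z^i\Big)^d=(1-z)^dw(z)^d,\qquad w(z)=\sum_{i=0}^{\ell-1}(1-i/\ell)z^i.$$

Young's inequality gives $\|1-h\|^2\le4^d/\ell$ and $\|w^d\|^2\le\ell^{2d-1}$.

Let $H$ have its first $d\ell$ rows equal to zero and apply $h$ in the others. The first $d$ columns of $H\nabla^{-d}$ vanish, so $K_0$ drops out of (5). We obtain

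$$F_{W_1+I}(\tau)\le\tau+d\ell/n+4^d/\ell+2K\tau\ell^{2d-1}\le C\tau^{1/(2d)}.$$

Now apply Theorem 3.1 with the envelope $W_1+I$.

(b) In the paired system, let $p$ be the $d$-fold partial sum of a standard white noise started at zero. Complete the system with one more pair, or with a white noise if only one series is missing.

In the coordinates $(p^{(j)},u^{(j)})$ each pair has autoregressive polynomial $\operatorname{diag}((1-z)^d,1)$, and the change of coordinates is orthogonal. So the system is a VAR with $\Sigma=I$, the stated sparsity, and $\max_{|z|=1}\|A(z)\|\le2^d+1$. The $d$th differences have covariance at most $2\cdot4^dI$.

By part (a) and Lemma 2.1, Lemma 6.1 applies with $sP$ in place of $s$. Hence (18) holds with probability at least $1-C/\sqrt L$.

It remains to bound $S_{W_0}(\tau)$ from below. Conditioning on the shocks before time $P$ gives $W_0\succeq\nabla^{-d}(\nabla^{-d})^\top$. With $b(z)=1+\dots+z^{\ell-1}$, let $v$ be the coefficient vector of $b^{d+1}$. Then $\nabla^dv$ is the coefficient vector of $(1-z^\ell)^db$, so

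$$\|v\|^2\ge\ell^{2d+1}/(d+1),\qquad\|\nabla^dv\|^2\le4^d\ell.$$

Both vectors are supported in the same interval of length $(d+1)\ell$. Using disjoint translates and the Courant–Fischer theorem, $W_0$ has at least $\lfloor n/((d+1)\ell)\rfloor$ eigenvalues of size at least $c\ell^{2d}\ge c/\tau$. Thus $S_{W_0}(\tau)\ge c\tau^{1/(2d)}$.

By (17) and Chebyshev's inequality, $\Psi/n\ge c\tau^{1/(2d)}$ with probability at least $1-C/L$. For large $L$ the claim now follows from (18), and for bounded $L$ the probability statement is vacuous. $\square$
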